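\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sup}{\mathcal{S}}

\title{A Short Regret Proof for Job Dispatching\\ with Unknown Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher that knows neither the speeds nor the queue lengths of its servers has to learn from completed jobs how to split its traffic. Choudhury, Joshi, Wang and Shakkottai proposed an $\epsilon_t$-exploration policy for this problem and proved that its cumulative queue-length regret against the best random routing is $O(\sqrt{t}\,\ln^{3/2}t)$. Their proof couples the two systems and bounds the length of the current busy period. We give a short proof that needs neither step. One exact drift identity handles the queues, and the inequalities of Markov and Hoeffding handle the learning. For the same policy and under the same assumptions, the proof saves a logarithmic factor in each term of the original bound and gives regret $O(\sqrt{t\ln t})$.
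\end{abstract}

\section{Introduction}
\label{sec:intro}

When each server keeps its own queue and the dispatcher cannot see the queues, a natural way to assign jobs is to choose a server at random with suitable weights. The best weights depend on the service rates. Choudhury, Joshi, Wang and Shakkottai~\cite{CJWS} studied the case where these rates must be learned while jobs are being dispatched. Their policy occasionally picks a server uniformly at random, and otherwise uses the weights that are optimal for its current estimates. Their main theorem bounds the regret of this policy, that is, the extra queue length it accumulates compared with a dispatcher that knows the rates.

The difficulty is that learning and queueing affect each other. A poor estimate creates a backlog that outlasts it, and a backlog delays the observations that would correct the estimate. The proof in~\cite{CJWS} deals with this through a maximal coupling with the optimal system, followed by alternating high-probability bounds on queue lengths and busy periods. It takes eleven lemmas in all.

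\subsection{Main Contributions and Organization}

We prove the theorem of~\cite{CJWS}, in a slightly stronger form, from three short lemmas. Two observations separate the learning from the queueing.

First, the drift of $Q(Q+1)/2$ can be computed exactly under any dispatching policy, even when the queue length $Q$ is zero. If the arrival rate stays, with high probability, below a decreasing deterministic envelope, then this identity telescopes. Up to an additive constant, the expected cumulative queue length is at most the sum of the \emph{steady-state} queue lengths along the envelope. This replaces the coupling and all tail bounds on queues and busy periods.

Second, if a job arrives at a server in some slot, then the server works in that slot, whatever its backlog. So the rate of departures is always at least a fixed fraction of the rate of arrivals, and observations can be counted without looking at the queue. A single confidence bound then serves both to identify the useful servers and to estimate their rates.

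Sections~\ref{sec:model}--\ref{sec:policy} recall the model, the baseline and the policy of~\cite{CJWS}. Section~\ref{sec:regret} contains the theorem and its complete proof. No lemma of~\cite{CJWS} is used.

\subsection{Related Work}

Krishnasamy et al.~\cite{KSJS} analyzed queue-length regret in a stochastic bandit model by combining forced exploration with regenerative cycles. The closest work to ours is~\cite{CJWS}, which takes a similar approach to dispatching, and we know of no other proof of its theorem. We keep two of its ideas: the optimal weights are locally Lipschitz in the service rates, and a rough estimate obtained by exploration already secures linearly many samples from every useful server. More recently, van Kempen et al.~\cite{KSSW} studied how to learn shortest-expected-delay routing with two servers. There the queue lengths are observed and the regret counts wrong decisions, so their result concerns a different problem.

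Quadratic drift is a standard tool for queues~\cite{SY}. For a constant arrival rate, our Lemma~\ref{lem:drift} is the familiar solution of Poisson's equation for a single-server queue; see~\cite{Meyn}. In learning problems, Yang et al.~\cite{YSY} and Freund et al.~\cite{FLW} used Lyapunov drift to bound time-averaged queue lengths under scheduling with unknown rates. The latter is closest to ours in method, since its drift also contains the product of a learning error and a queue length. Here we need an identity rather than an inequality, because the terms linear in time must cancel between the two systems. Comparing a learning policy with the steady state of its current parameters also appears in Chen et al.~\cite{CLH}. Finally, both probabilistic devices in Lemma~\ref{lem:conf} are standard: a union bound over sample sizes, as in~\cite{ACF}, and an exponential supermartingale for adapted counts, as in~\cite{DLB}.

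\section{Problem Formulation}
\label{sec:model}

\subsection{System Model}

There are $K$ servers, each with its own first-come-first-served queue, and time runs in slots $t=0,1,2,\dots$. At the start of each slot a job arrives with probability $\lambda\in(0,1)$, independently of the past, and is sent at once to some server. The service rates $\bm\mu=(\mu_1,\dots,\mu_K)\in(0,1)^K$ satisfy $\sum_i\mu_i>\lambda$.

Service times are geometric, and we generate them as follows. Server $i$ has a sequence $Y_{i,1},Y_{i,2},\dots$ of i.i.d.\ Bernoulli$(\mu_i)$ coins, independent of all other sources of randomness. In every slot in which it holds a job, including one that has just arrived, it tosses its next coin. The job in service departs if the coin shows $1$.

Write $A_i(t),D_i(t)\in\{0,1\}$ for the arrivals to and departures from server $i$ in slot $t$. The queue lengths satisfy $Q_i(0)=0$ and $Q_i(t+1)=Q_i(t)+A_i(t)-D_i(t)$, so $Q_i(t)\le t$. Let $\F_t$ be the history of the slots before $t$, and define the \emph{arrival rate} at server $i$ by
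\[
a_i(t)=\Prob\bigl(A_i(t)=1\mid\F_t\bigr).
\]
Given $\F_t$ and $A_i(t)$, the next coin of server $i$ is still Bernoulli$(\mu_i)$. Hence, given $\F_t$,
\begin{equation}\label{eq:step}
Q_i(t+1)-Q_i(t)=
\begin{cases}
+1 & \text{with probability } a_i(t)(1-\mu_i),\\
-1 & \text{with probability } (1-a_i(t))\,\mu_i\,\mathbf 1\{Q_i(t)>0\},\\
0 & \text{otherwise.}
\end{cases}
\end{equation}

\subsection{Observations and Regret}

The dispatcher knows $\lambda$. By the start of slot $t$ it has seen the service times $X_{i,1},\dots,X_{i,N_i(t)}$ of the $N_i(t)=\sum_{\tau<t}D_i(\tau)$ jobs completed by server $i$. When $N_i(t)\ge1$, it estimates $\mu_i$ by
\begin{equation}\label{eq:estimate}
\hat\mu_i(t)=\frac{N_i(t)}{X_{i,1}+\dots+X_{i,N_i(t)}}.
\end{equation}
Let $Q_i^*(t)$ denote the queue lengths under the baseline of Section~\ref{sec:baseline}, also started empty. The \emph{regret} is
\[
\Psi(t)=\sum_{\tau=1}^{t}\sum_{i=1}^K\bigl(Q_i(\tau)-Q_i^*(\tau)\bigr).
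\]
Its expectation does not depend on how the two systems are coupled.

\section{Optimal Random Routing for Known Service Rates}
\label{sec:baseline}

If server $i$ has a constant arrival rate $a<\mu_i$, then \eqref{eq:step} describes a birth--death chain. By detailed balance, its stationary law is $\pi(q)=(1-\rho)\rho^q$ with $\rho=\frac{a(1-\mu_i)}{(1-a)\mu_i}<1$. The mean of this law is
\begin{equation}\label{eq:g}
g_i(a)=\frac{a(1-\mu_i)}{\mu_i-a}=\frac{\mu_i(1-\mu_i)}{\mu_i-a}-(1-\mu_i).
\end{equation}
The baseline sends each job independently to server $i$ with probability $p_i^*$. Here $\bm p^*=f(\lambda,\bm\mu)$ is the probability vector that minimizes the strictly convex cost $\sum_i g_i(\lambda p_i)$ subject to $\lambda p_i<\mu_i$ for all $i$. Its \emph{support} is $\Sup=\Sup(\lambda,\bm\mu)=\{i:p_i^*>0\}$, and the \emph{residual capacities} are $r_i=\mu_i-\lambda p_i^*>0$.

At the minimum, the derivatives $g_i'(\lambda p_i^*)=\mu_i(1-\mu_i)/r_i^2$ are equal for all $i\in\Sup$. So the $r_i$ with $i\in\Sup$ are proportional to $\sqrt{\mu_i(1-\mu_i)}$. Since they sum to $\sum_{j\in\Sup}\mu_j-\lambda$, we recover the formula of~\cite{CJWS}:
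\begin{equation}\label{eq:f}
f_i(\lambda,\bm\mu)=\frac{\mu_i}{\lambda}-\frac{\sqrt{\mu_i(1-\mu_i)}}{\sum_{j\in\Sup}\sqrt{\mu_j(1-\mu_j)}}\cdot\frac{\sum_{j\in\Sup}\mu_j-\lambda}{\lambda},\qquad i\in\Sup.
\end{equation}

\section{The Dispatching Policy for Unknown Service Rates}
\label{sec:policy}

Let $\epsilon_t=\min\{1,K\ln t/t\}$ for $t\ge1$; the value of $\epsilon_0$ is immaterial. With probability $\epsilon_t$, the \emph{$\epsilon_t$-exploration policy} of~\cite{CJWS} sends a job arriving in slot $t$ to a uniformly random server. Otherwise it draws the server from $\hat{\bm p}(t)=f(\lambda,\hat{\bm\mu}(t))$. When this vector is not defined, for example before every server has completed a job, $\hat{\bm p}(t)$ may be any probability vector determined by the past. Thus
\begin{equation}\label{eq:rate}
a_i(t)=\lambda\Bigl(\frac{\epsilon_t}{K}+(1-\epsilon_t)\,\hat p_i(t)\Bigr).
\end{equation}

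\section{Regret Analysis}
\label{sec:regret}

As in~\cite{CJWS}, we assume that small errors in the service rates do not change the support. In other words, the \emph{tolerance gap}
\[
\Delta_{\Sup}=\sup\bigl\{\delta\ge0:\ \Sup(\lambda,\bm\mu')=\Sup(\lambda,\bm\mu)\text{ whenever }\|\bm\mu'-\bm\mu\|_\infty\le\delta\bigr\}
\]
is positive. Throughout, the constants in $O(\cdot)$ and the thresholds implicit in ``for large $t$'' are deterministic and depend only on $\lambda$ and $\bm\mu$.

\begin{thm}[Regret Bound]\label{thm:main}
Suppose $\Delta_{\Sup}>0$. There are constants $k_1>0$ and $t_0\ge3$ such that, for all $t\ge t_0$, the $\epsilon_t$-exploration policy satisfies
\begin{equation}\label{eq:main}
\E[\Psi(t)]\le\sum_{\tau=t_0}^{t-1}\Biggl(\sum_{i:p_i^*>0}\frac{k_1}{r_i^2}\sqrt{\frac{\ln\tau}{\tau}}+\sum_{i=1}^K\frac{\ln\tau}{r_i^2\,\tau}\Biggr)+O(1).
\end{equation}
In particular, $\E[\Psi(t)]\le O(\sqrt{t\ln t})$.
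\end{thm}

Theorem~1 of~\cite{CJWS} is the same statement with the two inner sums multiplied by $66\ln\tau$ and $132\ln\tau$, respectively, so it follows immediately. It even follows with any prescribed positive value in place of $k_1$, because raising $t_0$ changes only the $O(1)$ term.

Section~\ref{sec:drift} gives the drift identity. Section~\ref{sec:proof} deduces the theorem from it and from a bound on the arrival rates, which is proved in Section~\ref{sec:learning}.

\subsection{An Exact Drift Identity}
\label{sec:drift}

Let $V(q)=q(q+1)/2$.

\begin{lem}[Drift Identity]\label{lem:drift}
Under any dispatching policy, for every server $i$ and slot $t$,
\[
\E\bigl[V(Q_i(t+1))-V(Q_i(t))\mid\F_t\bigr]=a_i(t)(1-\mu_i)-\bigl(\mu_i-a_i(t)\bigr)Q_i(t).
\]
\end{lem}

\begin{proof}
Write $q=Q_i(t)$ and $a=a_i(t)$. A step up adds $q+1$ to $V$, and a step down subtracts $q$. By \eqref{eq:step}, the drift is $a(1-\mu_i)(q+1)-(1-a)\mu_i q$, also when $q=0$. This equals $a(1-\mu_i)-(\mu_i-a)q$.
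\end{proof}

\subsection{Proof of the Regret Bound (Theorem~\ref{thm:main})}
\label{sec:proof}

We need only one fact about the policy.

\begin{lem}[Arrival Rate Bound]\label{lem:rate}
Suppose $\Delta_{\Sup}>0$. There is a constant $k_1>0$ such that, for every $i$ and all large $t$,
\[
\Prob\bigl(a_i(t)>\lambda p_i^*+\eta_i(t)\bigr)\le\frac{32K}{t^3},
\qquad\text{where}\quad
\eta_i(t)=k_1\sqrt{\frac{\ln t}{t}}\,\mathbf 1\{i\in\Sup\}+\frac{\ln t}{t}.
\]
\end{lem}

Choose $t_0\ge3$ so that, for all $i$ and all $\tau\ge t_0$, Lemma~\ref{lem:rate} applies and $\eta_i(\tau)\le r_i/2$. Fix a server $i$ and put
\[
b_\tau=\lambda p_i^*+\eta_i(\tau),\qquad v_\tau=\E[V(Q_i(\tau))],\qquad v_\tau^*=\E[V(Q_i^*(\tau))].
\]
For $\tau\ge t_0$, the envelope $b_\tau$ is decreasing and $\mu_i-b_\tau\ge r_i/2$.

\medskip\noindent\textbf{The learning system.}
The right side of Lemma~\ref{lem:drift} at time $\tau$ is an increasing affine function of $a_i(\tau)\in[0,1]$, with slope $Q_i(\tau)+1-\mu_i\le\tau+1$. Replacing $a_i(\tau)$ by $b_\tau$ and taking expectations therefore gives
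\[
v_{\tau+1}-v_\tau\le b_\tau(1-\mu_i)-(\mu_i-b_\tau)\,\E[Q_i(\tau)]+(\tau+1)\,\Prob\bigl(a_i(\tau)>b_\tau\bigr).
\]
The last term is $O(\tau^{-2})$ by Lemma~\ref{lem:rate}. Divide by $\mu_i-b_\tau$ and rearrange. Since $v_{\tau+1}\ge0$ and $b_{\tau+1}\le b_\tau$, we obtain
\[
\E[Q_i(\tau)]\le g_i(b_\tau)+\frac{v_\tau}{\mu_i-b_\tau}-\frac{v_{\tau+1}}{\mu_i-b_{\tau+1}}+O(\tau^{-2}).
\]
The middle terms telescope, and $v_{t_0}\le t_0^2$. Hence
\begin{equation}\label{eq:upper}
\sum_{\tau=t_0}^{t}\E[Q_i(\tau)]\le\sum_{\tau=t_0}^{t}g_i(b_\tau)+O(1).
\end{equation}

\medskip\noindent\textbf{The optimal system.}
Here the arrival rate is $\lambda p_i^*$, so Lemma~\ref{lem:drift} reads
\[
\E[Q_i^*(\tau)]=g_i(\lambda p_i^*)-\frac{v^*_{\tau+1}-v^*_\tau}{r_i}.
\]
Let $\pi$ be the stationary law of this queue. As $Q_i^*(0)=0$, stationarity gives $\pi(q)\ge\pi(0)\,\Prob(Q_i^*(\tau)=q)$ for all $q$ and $\tau$. So $v_\tau^*\le\sum_q V(q)\pi(q)/\pi(0)$, which is finite because $\pi$ is geometric. Telescoping again,
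\begin{equation}\label{eq:lower}
\sum_{\tau=t_0}^{t}\E[Q_i^*(\tau)]\ge\sum_{\tau=t_0}^{t}g_i(\lambda p_i^*)-O(1).
\end{equation}

\medskip\noindent\textbf{The difference.}
By \eqref{eq:g}, $\mu_i(1-\mu_i)\le1/4$ and $\eta_i(\tau)\le r_i/2$,
\[
g_i(b_\tau)-g_i(\lambda p_i^*)=\frac{\mu_i(1-\mu_i)\,\eta_i(\tau)}{r_i\,(r_i-\eta_i(\tau))}\le\frac{\eta_i(\tau)}{r_i^2}.
\]
Subtract \eqref{eq:lower} from \eqref{eq:upper} and sum over $i$. The slots before $t_0$ add at most $t_0^2$ to the regret, so
\[
\E[\Psi(t)]\le\sum_{\tau=t_0}^{t}\sum_{i=1}^K\frac{\eta_i(\tau)}{r_i^2}+O(1).
\]
Absorbing the bounded term $\tau=t$ into $O(1)$ gives \eqref{eq:main}.\qed

\begin{remark*}
In~\cite{CJWS}, each routing mismatch is charged for $66\ln\tau/r_i^2$ slots, a high-probability bound on the busy period. Here each unit of excess arrival rate is charged the slope of $g_i$, which is at most $1/r_i^2$ in the relevant range. This accounts for the saved logarithm.
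\end{remark*}

\subsection{Proof of the Arrival Rate Bound (Lemma~\ref{lem:rate})}
\label{sec:learning}

We measure the traffic sent to server $i$ by $\Lambda_i(t)=\sum_{\tau<t}a_i(\tau)$. By \eqref{eq:rate}, on every sample path and for large $t$,
\begin{equation}\label{eq:explore}
\Lambda_i(t)\ge\frac{\lambda}{K}\sum_{\tau<t}\epsilon_\tau=\frac{\lambda}{2}\ln^2t+O(1)\ge\frac{\lambda}{3}\ln^2t.
\end{equation}

\begin{lem}[Confidence Bound]\label{lem:conf}
For every $i$ and all large $t$, with probability at least $1-2t^{-4}$,
\begin{equation}\label{eq:conf}
N_i(t)\ge1\qquad\text{and}\qquad|\hat\mu_i(t)-\mu_i|\le4\sqrt{\frac{\ln t}{\mu_i\Lambda_i(t)}}.
\end{equation}
\end{lem}

\begin{proof}
We first count the samples. If a job arrives at server $i$ in slot $\tau$, then the server tosses a coin in that slot. So $\Prob(D_i(\tau)=1\mid\F_\tau)\ge\mu_ia_i(\tau)$, and
\[
\E\bigl[e^{-D_i(\tau)}\mid\F_\tau\bigr]\le1-(1-e^{-1})\mu_ia_i(\tau)\le e^{-\mu_ia_i(\tau)/2}.
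\]
Thus $Z_t=\exp\bigl(\mu_i\Lambda_i(t)/2-N_i(t)\bigr)$ is a supermartingale with $Z_0=1$. If $N_i(t)\le\mu_i\Lambda_i(t)/4$, then \eqref{eq:explore} gives $Z_t\ge\exp(\lambda\mu_i\ln^2t/12)\ge t^4$ for large $t$. By Markov's inequality, $N_i(t)>\mu_i\Lambda_i(t)/4>0$ except with probability at most $t^{-4}$.

Next let $\bar Y_m=(Y_{i,1}+\dots+Y_{i,m})/m$. Hoeffding's inequality~\cite{Hoeffding} states that $\Prob(|\bar Y_m-\mu_i|>x)\le2e^{-2mx^2}$ for $x>0$. By a union bound, except with probability at most $2t^{-7}\le t^{-4}$,
\[
|\bar Y_m-\mu_i|\le2\sqrt{\frac{\ln t}{m}}\qquad\text{for all }1\le m\le t.
\]
Now take $m=X_{i,1}+\dots+X_{i,N_i(t)}$, the number of coins used by the completed jobs. Exactly $N_i(t)$ of these coins show $1$, so $\hat\mu_i(t)=\bar Y_m$ by \eqref{eq:estimate}. Outside the two exceptional events we have $\mu_i\Lambda_i(t)/4<N_i(t)\le m\le t$, and \eqref{eq:conf} follows.
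\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Let $U$ be a closed $\ell_\infty$-ball around $\bm\mu$ of positive radius less than $\Delta_{\Sup}$, small enough to lie in $\{\bm\mu'\in(0,1)^K:\sum_i\mu_i'>\lambda\}$. The support equals $\Sup$ throughout $U$. So on $U$ the coordinates of $f$ outside $\Sup$ vanish, and by \eqref{eq:f} the others are smooth functions of $(\mu_j')_{j\in\Sup}$ alone. Since $U$ is compact and convex, there is a constant $L>0$ such that\footnote{The constants in~\cite{CJWS} require $\mu_i<1$, as we have assumed, but the proof also covers rates equal to $1$. In that case $\Delta_{\Sup}>0$ forces the server of rate $1$ to be unique, and it alone forms the support. Then $f$ is constant near $\bm\mu$ in $(0,1]^K$, so \eqref{eq:lip} is trivial, and nothing else changes.}
\begin{equation}\label{eq:lip}
|f_i(\lambda,\bm\mu')-p_i^*|\le L\,\mathbf 1\{i\in\Sup\}\max_{j\in\Sup}|\mu_j'-\mu_j|\qquad\text{for all }i\text{ and all }\bm\mu'\in U.
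\end{equation}

Let $t$ be large, and consider the event that \eqref{eq:conf} holds for every server at every slot $\tau\in[t/2,t]$. By Lemma~\ref{lem:conf}, it fails with probability at most $Kt\cdot2(t/2)^{-4}=32K/t^3$. On this event we apply \eqref{eq:conf} twice.

First, \eqref{eq:conf} and \eqref{eq:explore} give $\|\hat{\bm\mu}(\tau)-\bm\mu\|_\infty=O(1/\sqrt{\ln t})$ uniformly over $\tau\in[t/2,t]$. For large $t$, all these estimates therefore lie in $U$. By \eqref{eq:lip}, \eqref{eq:rate} and $\epsilon_\tau\to0$, for large $t$ we also have $a_j(\tau)\ge\lambda p_j^*/2$ for all $j\in\Sup$ and all $\tau\in[t/2,t]$. At least $t/3$ of these slots precede $t$, so
\[
\Lambda_j(t)\ge\lambda p_j^*\,t/6\qquad\text{for all }j\in\Sup.
\]

Second, inserting this bound into \eqref{eq:conf} at time $t$ gives
\[
\max_{j\in\Sup}|\hat\mu_j(t)-\mu_j|\le C\sqrt{\frac{\ln t}{t}},\qquad\text{where}\quad C=\max_{j\in\Sup}\frac{10}{\sqrt{\lambda\mu_jp_j^*}}.
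\]
Set $k_1=LC$. By \eqref{eq:rate} and \eqref{eq:lip}, every server $i$ then satisfies
\[
a_i(t)\le\lambda\hat p_i(t)+\frac{\ln t}{t}\le\lambda p_i^*+\eta_i(t).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

The regret bound of~\cite{CJWS} follows from one drift identity and one confidence bound. The queueing part of the proof uses only a decreasing high-probability envelope for the arrival rates, so it applies to any dispatching policy that has one.

We do not claim that the rate $\sqrt{t\ln t}$ is tight. Our proof treats each queue separately. As was already noted in~\cite{CJWS} for the original proof, this gives no credit for the servers that receive less than their optimal share. Accounting for that cancellation is the natural next step toward the exact order of the regret.

\end{document}
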